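# Forked A/B-Tests: Minimax-Optimal Variance Reduction for Sequential Policies

Claude

*Autonomous unpublished manuscript*

## Abstract

Most online experiments compare two similar policies that each make many decisions per user. Off-policy estimators can exploit this similarity, and for a single decision the best way to collect data is known. For sessions with unknown user dynamics, the best experiment and its variance have remained open.

We determine both in the minimax sense, with exact constants for every horizon. Suppose the policies' trajectory distributions are within total variation distance $d$, and their continuations from any shared history are within distance $\delta$. With $N$ users and outcomes of scale $\sigma$, the best on-policy experiment has worst-case mean squared error $4\sigma^2d/N$. The best of all experiments has an explicit error that increases with the horizon from $4\sigma^2d\delta/N$ to $16\sigma^2d\delta/((1+\delta)^2N)$. The optimum is attained by an unbiased Difference-in-Means on a *forked* A/B-test, which needs only the current propensities and no model or look-ahead. A variant that requires no knowledge of $d$ or $\delta$ is within a logarithmic factor of optimal on every instance with exogenous contexts.

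## 1 Introduction & Motivation

A user of a recommender system or conversational assistant receives a sequence of decisions and reacts to each. The outcome of interest, such as retention or conversion, depends on the whole sequence. Updates to these systems tend to be small, so measuring their effect takes a great deal of traffic.

Jeunen [1] showed that the Difference-in-Means (DiM) estimator of an A/B-test is an Inverse Propensity Scoring (IPS) estimator with an optimal baseline. He proposed using this connection to exploit overlap between the tested policies. Two lines of work pursue that goal.

The first keeps the A/B-test and improves the estimator [2–4]. Sakhi et al. [3] do so under non-Markovian user dynamics. The second changes the logging policy. For a single decision, one should sample actions in proportion to $|\pi-\pi'|$, scaled by the outcome noise [5, 6].

This rule does not carry over to sessions. It cannot be applied to whole trajectories, because the user generates part of each trajectory and cannot be rewound. Applied step by step, it omits the actions on which the policies agree, and later disagreements may only be reachable through those actions. Existing sequential designs allocate traffic between two black-box policies [7], or learn a behaviour policy for the environment at hand [8, 9].

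We ask how much variance *any* experiment can remove, and give three answers.

1. **The exact minimax error (Theorem 1).** We find the optimal worst-case error over all adaptive designs and all estimators, biased or not. A forked A/B-test attains it for every horizon. Over long horizons, it needs a fraction $4\delta/(1+\delta)^2$ of the traffic of the best on-policy experiment, a class that includes [2–4].
2. **Optimality without prior knowledge (Theorem 2).** Every instance has a one-dimensional *fork profile*. A single unbiased experiment is asymptotically minimax for all profiles at once.
3. **Optimality on individual instances (Theorem 3).** With exogenous contexts, that experiment is within a logarithmic factor of the best experiment tailored to the instance.

The construction builds on the maximal agreement coupling of two processes [10, 11]. Maurer, Pietrzak and Renner [12] established its environment-independent form for interactive systems. Anand, Benford and Guo [13] use a related compensator to approximate the distance between product distributions, and we adapt two of their inequalities. Wen [14] uses couplings to share feedback whilst preserving each policy's law. Our contribution is to treat the time at which the coupling breaks as the design variable, and to prove that optimising it alone is minimax-optimal among all experiments.

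This gives a converse to the equivalence in [1]: a minimax-optimal off-policy experiment can be run and analysed as an A/B-test.

## 2 Methodology, Background & Notation

A session has $T$ steps, with countably many contexts and finitely many actions. At the history $h_t=(x_1,a_1,\dots,x_t)$, a policy draws $a_t\sim\pi(\cdot|h_t)$. The user responds with $x_{t+1}\sim e(\cdot|h_t,a_t)$. We make no Markov or mixing assumption on the dynamics $e$, which include the law of $x_1$. Sessions that end early are padded with a null context and action.

Given the trajectory $z=(h_T,a_T)$, the outcome $Y$ is drawn from an arbitrary law with
$$\mathbb E[Y^2\mid z]\le\sigma^2 .$$
Here $Y$ is measured after subtracting any fixed baseline or pre-experiment regression adjustment [15]. For example, a binary metric centred at $1/2$ has $\sigma=1/2$.

An *instance* is a triple $I=(\pi,\pi',e)$. Let $P$ and $P'$ be the trajectory laws of its two policies. The estimand is $V_\Delta=\mathbb E_P[Y]-\mathbb E_{P'}[Y]$.

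### 2.1 Policy Overlap

Let $P_h$ and $P'_h$ be the laws of the remaining session when $\pi$ or $\pi'$ takes over at $h$. Define
$$d(I)=\mathrm{TV}(P,P'),\qquad \delta(I)=\sup_h \mathrm{TV}(P_h,P'_h),$$
where $h$ ranges over histories with positive probability under both policies. Averaging over $h_1$ shows that $d(I)\le\delta(I)$.

For $0<d\le\delta\le1$, let $\mathcal C_T(d,\delta)$ contain the instances of horizon $T$ with $d(I)\le d$ and $\delta(I)\le\delta$. Taking $\delta=1$ leaves only the constraint on $d$. Taking $\delta$ close to $d$ describes an update that is small wherever the user happens to be.

### 2.2 On- and Off-Policy Experiments

An *experiment* serves $N$ independent users and reports an estimate of $V_\Delta$. Each action may depend on everything observed so far, including other users' outcomes. An experiment is *on-policy* if every action is drawn from $\pi$ or $\pi'$. The choice between the two may be adaptive and may change within a session.

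Let $R_N(I)$ be the infimum over experiments of the worst-case Mean Squared Error (MSE) over outcome laws. The experiment in this definition knows $I$, including the dynamics. Our lower bounds hold against such informed experiments. Our own designs only see $\pi(\cdot|h_t)$ and $\pi'(\cdot|h_t)$ at the histories that occur.

All lower bounds come from the following lemma.

**Lemma 1.** *Fix an instance and an experiment. Let $c$ be a function on trajectories with $|c|\le B$, such that $\mathbb E[c(z_i)^2]\le1$ for every user $i$ and every outcome law. Put $\Gamma=\frac12(\mathbb E_Pc-\mathbb E_{P'}c)$. Then the worst-case MSE is at least*
$$\frac{4\sigma^2\Gamma^2}{(\sqrt N+4B)^2}.$$

*Proof.* Let $Y\in\{-\sigma,\sigma\}$ have conditional mean $\sigma\eta c(z)$, where $|\eta|<1/B$. Then $V_\Delta=2\sigma\Gamma\eta$.

Relative to $\eta=0$, the likelihood of the experiment is $\prod_i(1+\eta c(z_i)y_i/\sigma)$. Taken in the order in which outcomes arrive, the scores are martingale differences with conditional variances $c(z_i)^2/(1-\eta^2c(z_i)^2)$. The Fisher information therefore satisfies $\mathcal I(\eta)\le N/(1-\eta^2B^2)$.

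We use the van Trees inequality [16]. For a smooth likelihood and a smooth prior that vanishes at the ends of its support, every estimator of $\eta$ has Bayes MSE at least $1/(\mathbb E\,\mathcal I(\eta)+\mathcal I_0)$, where $\mathcal I_0$ is the prior's Fisher information.

The prior proportional to $(1-\eta^2/u^2)^2$ on $[-u,u]$ has $\mathcal I_0=10/u^2$. Choose $u^2B^2=\sqrt{10}B/(\sqrt N+\sqrt{10}B)$. Then
$$\mathbb E\,\mathcal I(\eta)+\mathcal I_0\le\frac N{1-u^2B^2}+\frac{10}{u^2}=(\sqrt N+\sqrt{10}B)^2 .$$
Multiplying the resulting bound by $(2\sigma\Gamma)^2$ and using $\sqrt{10}<4$ proves the claim. ∎

In particular, $c=\operatorname{sign}(P-P')$ gives, for every instance,
$$R_N(I)\ge\frac{4\sigma^2d(I)^2}{(\sqrt N+4)^2}.\tag{1}$$

## 3 Optimal Experimentation through Forking

We first rewrite an ordinary A/B-test so that its arms behave identically until a random time. We then optimise the distribution of that time.

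### Every A/B-Test Has a Fork

Let $\ell(h_t)=\prod_{s<t}\pi(a_s|h_s)$ and $\ell(h,a)=\ell(h)\pi(a|h)$, and define $\ell'$ in the same way from $\pi'$. Split these products into a common part and two remainders:
$$m=\min(\ell,\ell'),\qquad r^+=\ell-m,\qquad r^-=\ell'-m .$$
The common mass lost at $h$ is $b(h)=m(h)-\sum_am(h,a)\ge0$. Both remainders gain this mass, since $\sum_ar^\pm(h,a)=r^\pm(h)+b(h)$. We can thus define a probability and three policies:
$$\lambda(h)=\frac{b(h)}{m(h)},\qquad \nu(a|h)=\frac{m(h,a)}{m(h)-b(h)},\qquad \nu^\pm(a|h)=\frac{r^\pm(h,a)}{r^\pm(h)+b(h)}.$$
Where a denominator vanishes, we set $\lambda=0$ or let the policy in question equal $\pi'$.

We call $\nu$ the *consensus policy* and $\lambda$ the *natural fork rate*. None of these objects involves the dynamics. Computing them takes two running products and one pass over the current propensities.

Write $\lambda_t=\lambda(h_t)$ and
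$$q_t=\lambda_t\prod_{s<t}(1-\lambda_s),\qquad \Lambda_t=\sum_{s\le t}q_s,\qquad D(h_t)=\mathbb E_\nu\Big[1-\prod_{s\ge t}(1-\lambda_s)\,\Big|\,h_t\Big].$$
So $D(h)$ is the probability that a natural fork is still to come, given that none has occurred before $h$. With $h'$ denoting the next history, and $D=0$ after the last step,
$$D(h)=\lambda(h)+(1-\lambda(h))\,\mathbb E_\nu[D(h')\mid h].\tag{2}$$
Let $V^\pm(h)$ be the expected outcome when $\nu^\pm$ takes over at $h$.

The next lemma expresses the coupling of [10–12] in the form we need. Its bound on $D$ parallels [13, Lemma 4].

**Lemma 2.** *For every instance,*
$$V_\Delta=\mathbb E_\nu\sum_{t=1}^Tq_t\,\big(V^+(h_t)-V^-(h_t)\big).\tag{3}$$
*Moreover, $\mathbb E_\nu\Lambda_T=\mathbb E\,D(h_1)=d(I)$, and $D(h_t)\le\delta(I)$ almost surely under $\nu$.*

*Proof.* The definitions give
$$m(h,a)=m(h)(1-\lambda(h))\nu(a|h),\qquad r^\pm(h,a)=(r^\pm(h)+b(h))\nu^\pm(a|h),$$
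including when a denominator vanishes. Unrolling from $m(h_1)=1$ and $r^\pm(h_1)=0$ yields
$$m(z)=(1-\Lambda_T)\prod_s\nu(a_s|h_s),\qquad r^\pm(z)=\sum_tq_t\prod_{s<t}\nu(a_s|h_s)\prod_{s\ge t}\nu^\pm(a_s|h_s).\tag{4}$$
Now $\ell-\ell'=r^+-r^-$. Multiply this identity by the transition probabilities along $z$ and by $\mathbb E[Y|z]$. Summing over $z$ gives (3).

If $m(h)=0$, then $D(h)=0$. Otherwise, unrolling $m$ from $h$ gives
$$1-D(h)=\sum_z\frac{\min\{\ell(h)P_h(z),\,\ell'(h)P'_h(z)\}}{m(h)}\ \ge\ \sum_z\min\{P_h(z),P'_h(z)\}.$$
Hence $D(h)\le\mathrm{TV}(P_h,P'_h)$. Equality holds at $h_1$, where $\ell=\ell'=1$. ∎

By (4), following $\nu$ and switching to $\nu^+$ at the natural rate reproduces $P$ exactly. Switching to $\nu^-$ reproduces $P'$. Every A/B-test is therefore equivalent to a triggered test [17] whose trigger probability is $d(I)$.

Tracking cumulative propensities matters here. Consider two policies that toss coins with biases $\frac12\pm T^{-3/4}$. Their distance is $O(T^{-1/4})$ by Pinsker's inequality, yet coupling each step separately produces a disagreement with probability tending to one.

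### The Forked A/B-Test

A *fork rule* replaces $\lambda_t$ by a chosen probability $\varphi_t=\varphi(h_t)$. Write $p_t=\varphi_t\prod_{s<t}(1-\varphi_s)$. The rule is *valid* if, almost surely under $\nu$, $q_t>0$ implies $p_t>0$. For even $N$, the experiment is as follows.

1. Assign $N/2$ users to each of the arms $+$ and $-$.
2. Serve every user with $\nu$. Before each action, fork with probability $\varphi_t$.
3. From the fork time $\tau$ onwards, serve $\nu^+$ or $\nu^-$ according to the arm.
4. Set $W=q_\tau/p_\tau$, or $W=0$ if no fork occurs. Report the DiM of $WY$ between the arms as $\hat V_{\rm fork}$.

**Lemma 3.** *For a valid rule, $\hat V_{\rm fork}$ is unbiased and*
$$\operatorname{Var}(\hat V_{\rm fork})\le\frac{4\sigma^2K}N,\qquad\text{where } K=\mathbb E_\nu\sum_{t:\,q_t>0}\frac{q_t^2}{p_t}.$$

*Proof.* In arm $\pm$, the mean of $WY$ is $\mathbb E_\nu\sum_tq_tV^\pm(h_t)$, so (3) gives unbiasedness. In either arm, $\mathbb E[W^2Y^2]\le\sigma^2\mathbb E[W^2]=\sigma^2K$. Each arm's mean thus has variance at most $2\sigma^2K/N$. ∎

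### The Exact Minimax Error

The optimal rule multiplies the natural fork rate by a factor that depends only on $\delta$ and the number of remaining steps. Define $\rho_0=0$ and
$$\rho_k=\max_{0\le\lambda\le\delta}\Big\{\lambda+\rho_{k-1}\sqrt{(1-\lambda)(1-\lambda/\delta)}\Big\},\qquad \rho_\infty=\frac{2\delta}{1+\delta}.\tag{5}$$

The sequence increases from $\rho_1=\delta$ to $\rho_\infty$. Indeed, taking $\lambda=0$ shows that it is non-decreasing. By the AM–GM inequality, the square root is at most $1-\lambda/\rho_\infty$, so $\rho_\infty$ is both an upper bound and a fixed point of (5). No $\rho<\rho_\infty$ is a fixed point, because the objective then has derivative $1-\rho/\rho_\infty>0$ at $\lambda=0$.

**Theorem 1.** *Let $0<d\le\delta\le1$, let $T\ge1$, and let $N$ be even.*

*(a) On $\mathcal C_T(d,\delta)$, the forked test with $\varphi_t=\lambda_t/\rho_{T-t+1}$ is unbiased and satisfies*
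$$\operatorname{Var}(\hat V_{\rm fork})\le\frac{4\sigma^2}{N}\cdot\frac{d\rho_T^2}{\delta}.$$
*The rule $\varphi_t=\lambda_t/\rho_\infty$, which does not use $T$, is also unbiased. Its variance is at most $16\sigma^2d\delta/((1+\delta)^2N)$.*

*(b) Some $I\in\mathcal C_T(d,\delta)$ has*
$$R_N(I)\ge\left(1-8\Big(\frac{\delta}{Nd}\Big)^{1/4}\right)\frac{4\sigma^2}{N}\cdot\frac{d\rho_T^2}{\delta}.$$

*(c) Among on-policy experiments, the minimax MSE over $\mathcal C_T(d,\delta)$ lies between $(1+4/\sqrt{Nd})^{-2}\cdot4\sigma^2d/N$ and $4\sigma^2d/N$.*

For $d=\delta=0.01$ and any horizon, the worst-case values of $N\cdot\mathrm{MSE}/\sigma^2$ for large $N$ are:

| Experiment | General value | $d=\delta=0.01$ |
|---|---|---|
| Ordinary A/B-test with DiM | $4$ | $4$ |
| Best on-policy experiment | $4d$ | $0.04$ |
| Forked test (optimal) | $4d\rho_T^2/\delta$ | at most $0.0016$ |

Note that $|V_\Delta|\le2\sigma d$. When $\delta$ is comparable to $d$, estimating the effect to a small fixed fraction of this range takes a *bounded* number of users, however small the update or long the session. On-policy experiments need order $1/d$ users in the worst case.

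When $\delta=1$, we have $\rho_T=1$, and (b) matches (c) as $N$ grows. A small overall distance therefore does not by itself make off-policy logging useful.

*Proof of (a).* Lemma 2 gives $\lambda_t\le D(h_t)\le\delta\le\rho_k$ for every $k\ge1$, so $\varphi_t\le1$. If $\varphi_t=1$, then $\lambda_t=\delta$. Whenever $\lambda_t=\delta$, equation (2) forces all later $q_s$ to vanish almost surely. The rule is therefore valid.

Let $K(h)$ be the quantity $K$ for the session started at $h$, with the products in $q$ and $p$ restarted there. We show by induction on the number $k$ of remaining steps that
$$K(h)\le\rho_k^2\,D(h)/\delta.\tag{6}$$
Both sides vanish for $k=0$. For $k\ge1$, abbreviate $\lambda=\lambda(h)$ and $D=D(h)\in[\lambda,\delta]$.

If $\lambda=\delta$, then $K(h)=\delta\rho_k\le\rho_k^2$, as required. Otherwise, the induction hypothesis and (2) give
$$K(h)=\lambda\rho_k+\frac{(1-\lambda)^2}{1-\lambda/\rho_k}\,\mathbb E_\nu[K(h')\mid h]\le\lambda\rho_k+\frac{\rho_k}{\rho_k-\lambda}\cdot\frac{\rho_{k-1}^2(1-\lambda)(D-\lambda)}{\delta}.$$
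By (5), we have $\rho_{k-1}^2(1-\lambda)(\delta-\lambda)/\delta\le(\rho_k-\lambda)^2$. Hence
$$K(h)\le\rho_k\left(\lambda+(\rho_k-\lambda)\frac{D-\lambda}{\delta-\lambda}\right).$$
The right-hand side is affine in $D$. At $D=\delta$ it equals $\rho_k^2$, and at $D=\lambda$ it equals $\rho_k\lambda\le\rho_k^2\lambda/\delta$. This proves (6).

Averaging over $h_1$ gives $K\le d\rho_T^2/\delta$, and Lemma 3 applies. Since $\rho_\infty$ is a fixed point of (5), the same induction works with every $\rho_k$ replaced by $\rho_\infty$. ∎

For the lower bounds we use *ladder* instances. The context is either *active* or *gone*, and the actions are $0$, $+$ and $-$. A user starts active with probability $S_1$. An active user stays for another step with probability $s_t$, independently of the past, and a user who leaves never returns. The probability of being active at step $t$ is thus $S_t=S_1\prod_{u<t}s_u$.

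At an active step $t$, policy $\pi$ plays $+$ with a fixed probability $\lambda_t$, and $\pi'$ plays $-$ with the same probability. In all other cases they play $0$. These $\lambda_t$ are the natural fork rates of an active user who has not yet forked, and we again write $q_t=\lambda_t\prod_{u<t}(1-\lambda_u)$.

**Lemma 4.** *For every ladder $I$ and every $B>0$,*
$$R_N(I)\ge\frac{4\sigma^2\Gamma_B^2}{(\sqrt N+4B)^2},\qquad \Gamma_B=\sum_tq_t\min\{\sqrt{S_t},\,BS_t\}.$$
*In particular, $\liminf_N NR_N(I)\ge4\sigma^2\big(\sum_tq_t\sqrt{S_t}\big)^2$.*

*Proof.* Set $c(z)=\pm\min\{S_t^{-1/2},B\}$ if the first non-zero action is $\pm$ and is taken at an active step $t$. Set $c(z)=0$ otherwise. Then $\frac12(\mathbb E_Pc-\mathbb E_{P'}c)=\Gamma_B$.

Fix any experiment and any user. Put $g_0=1$ and, for $S_t>0$,
$$g_t=\Pr(a_1=\dots=a_t=0,\ x_t\text{ active})/S_t .$$
Departures are independent of the past. So the first non-zero action occurs at an active step $t$ with probability $S_t(g_{t-1}-g_t)$. It follows that $\mathbb E[c^2]\le\sum_t(g_{t-1}-g_t)\le1$, and Lemma 1 applies. For the last claim, fix $B$ large enough that $\Gamma_B=\sum_tq_t\sqrt{S_t}$. ∎

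*Proof of Theorem 1(b).* Let $\lambda_t$ attain the maximum that defines $\rho_{T-t+1}$. In particular, $\lambda_T=\delta$. Take the ladder with
$$S_1=\frac d\delta,\qquad s_t=\frac{1-\lambda_t/\delta}{1-\lambda_t},$$
where $s_t=0$ if $\lambda_t=\delta$.

From an active history at step $t$, the distance between the continuations is the probability $D_t$ of some non-zero action. We have $D_T=\delta$ and $D_t=\lambda_t+(1-\lambda_t)s_tD_{t+1}$, so $D_t=\delta$ for all $t$. The overall distance is $S_1\delta=d$. The ladder therefore lies in $\mathcal C_T(d,\delta)$.

Since $(1-\lambda_t)\sqrt{s_t}=\sqrt{(1-\lambda_t)(1-\lambda_t/\delta)}$, backward induction with (5) gives
$$\sum_{u\ge t}q_u\sqrt{S_u}=\rho_{T-t+1}\sqrt{S_t}\prod_{u<t}(1-\lambda_u).$$
For $t=1$, this equals $\rho_T\sqrt{d/\delta}$. The minimum in $\Gamma_B$ only alters terms with $\sqrt{S_t}<1/B$. These terms form a tail of the sum, which the same identity bounds by $\rho_T/B$. Thus $\Gamma_B\ge\rho_T(\sqrt{d/\delta}-1/B)$.

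Put $\varepsilon=2(\delta/(Nd))^{1/4}$. The claim is trivial if $\varepsilon\ge1$. Otherwise choose $B=\sqrt{\delta/d}/\varepsilon$, so that $4B=\varepsilon\sqrt N$. Lemma 4 gives
$$R_N(I)\ge\Big(\frac{1-\varepsilon}{1+\varepsilon}\Big)^2\frac{4\sigma^2d\rho_T^2}{\delta N}.$$
The first factor is at least $(1-\varepsilon)^4\ge1-4\varepsilon$. ∎

*Proof of Theorem 1(c).* Run a balanced A/B-test and average $wY$, with the weight $w=2(\ell-\ell')/(\ell+\ell')$ of [2, 3]. This is unbiased, with variance at most
$$\frac{2\sigma^2}N\sum_z\frac{(P(z)-P'(z))^2}{P(z)+P'(z)}\le\frac{4\sigma^2d}N .$$
For the lower bound, take the ladder with $S_1=1$, $\lambda_1=d$ and $s_1=0$. Let $c=\pm d^{-1/2}$ if $a_1=\pm$, and $c=0$ otherwise. Every on-policy experiment has $\mathbb E[c^2]=1$. Apply Lemma 1 with $\Gamma=\sqrt d$ and $B=d^{-1/2}$. ∎

### Adapting to Unknown Overlap

The supremum $\delta(I)$ may be unknown, or inflated by a few rare histories. We therefore replace it with a quantity that can be estimated. Define the *fork profile* and its root integral by
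$$S(\theta)=\Pr\nolimits_\nu(\Lambda_T\ge\theta)\quad(0<\theta\le1),\qquad J=\int_0^1\sqrt{S(\theta)}\,\mathrm d\theta .$$

Given a positive density $\psi$ on $(0,1)$, the *threshold rule* draws $\theta\sim\psi$ for each user and forks at the first $t$ with $\Lambda_t\ge\theta$. It has $p_t=\int_{\Lambda_{t-1}}^{\Lambda_t}\psi$, so it is valid on every instance. The uniform density recovers the natural fork rate.

By Cauchy–Schwarz, $q_t^2/p_t\le\int_{\Lambda_{t-1}}^{\Lambda_t}1/\psi$. Summing over $t$ and taking expectations gives
$$K\le\int_0^1\frac{S(\theta)}{\psi(\theta)}\,\mathrm d\theta.\tag{7}$$
As in Neyman allocation, the right-hand side is at least $J^2$, with equality for $\psi\propto\sqrt S$.

The *adaptive forked test* first serves $n$ pilot users with $\nu$ and computes their empirical profile $\hat S$. It then runs the threshold rule with $\psi\propto(\hat S+1/n)^{1/2}$ on the other $N-n$ users, an even number. The pilot does not need to wait for outcomes.

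**Theorem 2.**

*(a) On every instance, the adaptive forked test is unbiased and has variance at most*
$$\frac{4\sigma^2J\,(J+n^{-1/2})}{N-n}.$$

*(b) For every non-increasing $S:(0,1]\to[0,1]$ with root integral $J$, and every $T\ge1/J$, some instance $I$ of horizon $T$ has profile at most $S$ and*
$$\liminf_N NR_N(I)\ge4\sigma^2(J-1/T)^2 .$$

*(c) On $\mathcal C_T(d,\delta)$, we have $J^2\le4d\delta/(1+\delta)^2$.*

Take $n\approx\sqrt N$. By (a) and (b), the asymptotic minimax constant over instances of any horizon with profile at most $S$ is exactly $4\sigma^2J^2$, and one experiment attains it for every $S$. By (c), that experiment also attains the horizon-free constant of Theorem 1 without knowing $\delta$. The cost of learning the design does not depend on the horizon or on the number of contexts and actions.

*Proof.* (a) Conditional on the pilot, Lemma 3 gives unbiasedness. It therefore suffices to bound the mean of $K$. By (7), $K\le UU'$, where
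$$U=\int_0^1(\hat S+1/n)^{1/2}\,\mathrm d\theta,\qquad U'=\int_0^1S\,(\hat S+1/n)^{-1/2}\,\mathrm d\theta .$$
For each $\theta$, the count $n\hat S(\theta)$ is binomial. So $\mathbb E\hat S=S$, and where $S>0$,
$$\mathbb E\,\frac1{\hat S+1/n}=\frac{n\,(1-(1-S)^{n+1})}{(n+1)S}\le\frac1S .$$
Minkowski's integral inequality now gives $\|U\|_2\le J+n^{-1/2}$ and $\|U'\|_2\le J$. Cauchy–Schwarz yields $\mathbb EK\le J(J+n^{-1/2})$.

(b) Take the ladder with $\lambda_t=1/(T-t+1)$ and $S_t=S(t/T)$, so that $q_t=1/T$. Its profile at $\theta$ is $S(\lceil\theta T\rceil/T)\le S(\theta)$. By monotonicity, $\sum_tq_t\sqrt{S_t}\ge J-1/T$. Apply Lemma 4.

(c) Let $G(\theta)=\int_\theta^1S=\mathbb E_\nu(\Lambda_T-\theta)_+$, so that $G(0)\le d$. The event $\Lambda_{t-1}<\theta\le\Lambda_t$ is determined by $h_t$. On this event,
$$\mathbb E_\nu[1-\Lambda_T\mid h_t]=(1-\Lambda_{t-1})(1-D(h_t))\ge(1-\theta)(1-\delta),$$
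and hence $\mathbb E_\nu[\Lambda_T-\theta\mid h_t]\le\delta(1-\theta)$. Summing over $t$ gives $G(\theta)\le\delta(1-\theta)S(\theta)$. Since $G'=-S$ almost everywhere, it follows that $G(\theta)\le d(1-\theta)^{1/\delta}$.

Put $k=(1+\delta)/(2\delta)\ge1$, so that $1/\delta=2k-1$, and take $\psi(\theta)=k(1-\theta)^{k-1}$. Integration by parts gives
$$J^2\le\int_0^1\frac S\psi=\frac{G(0)}k+\frac{k-1}k\int_0^1\frac{G(\theta)}{(1-\theta)^{k}}\,\mathrm d\theta\le\frac{d(2k-1)}{k^2}=\frac{4d\delta}{(1+\delta)^2}.\qquad∎$$

### Optimality on Individual Instances

Theorem 2 and (1) show that the adaptive forked test is asymptotically within a factor $4\delta(I)/d(I)$ of $R_N(I)$ whenever $d(I)>0$. For a common class of problems we can remove the dependence on $\delta(I)$.

Call an instance *exogenous* if neither the dynamics nor the two policies depend on past actions. This covers contextual-bandit policies that serve a stream of requests from each user. The requests may be arbitrarily dependent and their number may be random. The outcome may still depend on all actions jointly.

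For a context sequence $x=(x_1,\dots,x_T)$, let $d(x)$ be the total variation distance between the two policies' action sequences given $x$. Put $\kappa^2=\mathbb E[d(x)^2]$.

**Theorem 3.** *For every exogenous instance with $\kappa>0$,*
$$R_N(I)\ge\frac{4\sigma^2\kappa^2}{(\sqrt N+4/\kappa)^2}\qquad\text{and}\qquad J^2\le2\kappa^2\log(1+1/\kappa).$$
*Hence the adaptive forked test is asymptotically within a factor $2\log(1+1/\kappa)$ of $R_N(I)$.*

*No experiment can remove the logarithm from the upper bound in terms of $\kappa$. There are exogenous instances with arbitrarily small $\kappa$ for which*
$$\liminf_N NR_N(I)\ge\tfrac43\sigma^2\kappa^2\log(1+1/\kappa).$$

*Proof.* Let $c(z)=\operatorname{sign}(\ell(z)-\ell'(z))\,d(x)/\kappa$. No experiment can change the law of $x$, so $\mathbb E[c^2]\le1$. Lemma 1 with $\Gamma=\kappa$ and $B=1/\kappa$ gives the first inequality.

For the second, condition on $x$. This gives an instance with deterministic dynamics and the same $\nu$ and $\lambda$. Its two action laws are product distributions. Their continuations are marginals of these products, and so are within distance $d(x)$. Lemma 2 therefore gives
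$$\mathbb E_\nu[\Lambda_T\mid x]=d(x),\qquad \mathbb E_\nu[\Lambda_T-\Lambda_{t-1}\mid h_t,x]\le d(x).$$
As in [13, Lemma 3], we use $\Lambda_T^2\le2\sum_tq_t(\Lambda_T-\Lambda_{t-1})$. Since $h_t$ determines $q_t$, this yields $\mathbb E_\nu[\Lambda_T^2\mid x]\le2d(x)^2$. Thus
$$\int_0^1(\theta+\kappa)S(\theta)\,\mathrm d\theta=\tfrac12\mathbb E_\nu\Lambda_T^2+\kappa\,\mathbb E_\nu\Lambda_T\le2\kappa^2 .$$
By Cauchy–Schwarz, $J^2\le2\kappa^2\int_0^1(\theta+\kappa)^{-1}\mathrm d\theta=2\kappa^2\log(1+1/\kappa)$.

For the last claim, note that ladders are exogenous. Take the one with $\sum_{u\le t}q_u=2^{t-T}$ and $S_t=4^{1-t}$. A user whose last active step is $t$ has $d(x)=2^{t-T}$. Direct summation gives
$$\sum_tq_t\sqrt{S_t}=(T+1)2^{-T},\qquad\kappa^2=(3T+1)4^{-T}.$$
The square of the first quantity is at least $\kappa^2(T+1)/3$. Also, $T+1\ge\log(1+1/\kappa)$, because $1/\kappa\le2^T$. Lemma 4 completes the proof. ∎

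### A Note on Implementation

The weight $W$ and the history $h_\tau$ are fixed before the arm has any effect. For any fixed bounded model $f$, the product $Wf(h_\tau)$ thus has the same mean in both arms. Replacing $Y$ by $Y-f(h_\tau)$ preserves unbiasedness. Regression adjustment may consequently use every action and user response up to the fork, which gives a form of the action-aware adjustment suggested in [1].

Given the design, the weighted outcomes are independent and identically distributed within each arm. The usual DiM variance estimate, with Bessel's correction applied per arm, is therefore exactly unbiased. The fork rule does not involve $Y$, so one experiment serves all metrics.

Forking gains precision by showing users the differences between the policies more often, including harmful ones. This exposure can be capped. If $\psi\le C$, then $p_t\le Cq_t$ and $1-\sum_tp_t\le C(1-\Lambda_T)$. By (4), every event is then at most $C$ times as likely in an arm as under the corresponding original policy.

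## 4 Conclusions & Outlook

We have determined the minimax error for comparing two overlapping sequential policies, with exact constants for every horizon. Current overlap-aware estimators are already minimax among on-policy experiments. Any further worst-case gain must come from the logging policy, and all of it can be obtained by changing when the two arms of an A/B-test separate. At fixed $d$ and $\delta$, arbitrarily long sessions cost less than four times as much as a single decision.

The results assume known propensities and independent users, and we have not evaluated the design empirically. Minimax optimality also does not imply an improvement on every instance. When actions influence future contexts, an informed experiment may do better by steering users towards histories where the policies disagree. Learning such steering with horizon-free guarantees, and extending the exact theory to more than two policies, remain open.

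## References

[1] O. Jeunen. Unifying On- and Off-Policy Variance Reduction Methods. arXiv:2603.08370, 2026.

[2] O. Jeunen. Accelerating A/B-Tests with Counterfactual Estimation: Reducing Variance through Policy Overlap. arXiv:2607.14604, 2026.

[3] O. Sakhi, A. Gilotte and D. Rohde. Exploiting Similarities in A/B Testing with Off-Policy Estimation. *KDD*, 2026. arXiv:2506.10677.

[4] K. Konishi, M. Ushiku and Y. Saito. A More Accurate Algorithm Comparison through A/B Testing using Offline Evaluation Methods. arXiv:2607.01958, 2026.

[5] R. Wan, B. Kveton and R. Song. Safe Exploration for Efficient Policy Evaluation and Comparison. *ICML*, 2022.

[6] S. Gupta and S. Maji. Variance-Optimal Counterfactual Policy Design for Sample-Efficient Online A/B Testing. arXiv:2611.24757, 2026.

[7] T. Li, C. Shi, J. Wang, F. Zhou and H. Zhu. Optimal Treatment Allocation for Efficient Policy Evaluation in Sequential Decision Making. *NeurIPS*, 2023. arXiv:2311.02532.

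[8] J. Hanna, P. Thomas, P. Stone and S. Niekum. Data-Efficient Policy Evaluation Through Behavior Policy Search. *ICML*, 2017.

[9] S. Liu and S. Zhang. Efficient Policy Evaluation with Offline Data Informed Behavior Policy Design. *ICML*, 2024.

[10] F. Völlering. On Maximal Agreement Couplings. arXiv preprint, 2016.

[11] P. Ernst, W. Kendall, G. Roberts and J. Rosenthal. MEXIT: Maximal Un-coupling Times for Stochastic Processes. *Stochastic Processes and their Applications*, 2019.

[12] U. Maurer, K. Pietrzak and R. Renner. Indistinguishability Amplification. *CRYPTO*, 2007.

[13] K. Anand, A. Benford and H. Guo. Linear Time Approximation of the TV Distance between Product Distributions. arXiv:2607.27088, 2026.

[14] Y. Wen. Fast A/B/n Testing: Exact Multi-Policy Comparison via Tree-Coupled Feedback Sharing. arXiv:2608.12831, 2026.

[15] A. Deng, Y. Xu, R. Kohavi and T. Walker. Improving the Sensitivity of Online Controlled Experiments by Utilizing Pre-Experiment Data. *WSDM*, 2013.

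[16] R. Gill and B. Levit. Applications of the van Trees Inequality: A Bayesian Cramér–Rao Bound. *Bernoulli*, 1995.

[17] A. Deng and V. Hu. Diluted Treatment Effect Estimation for Trigger Analysis in Online Controlled Experiments. *WSDM*, 2015.
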